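\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}
\title{Maximum Likelihood for Convolution-$t$ Distributions\\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many observations, $T$, are needed to fit an unrestricted $n$-dimensional convolution-$t$ distribution by maximum likelihood. For data in general position, we find the exact sample size at which the likelihood becomes bounded. It is linear in $n$ for one cluster and for $n$ clusters, but quadratic for two or more clusters of size proportional to $n$. We then characterize the global maximizer when $T/n^2$ tends to a limit above this threshold, assuming a known location, a fixed number of such clusters, and no degrees of freedom equal to two. If all degrees of freedom exceed two, the estimator is consistent in a normalized Frobenius norm. If a cluster has fewer than two, the estimator nearly interpolates order $n$ observations and shrinks the scale matrix of every other cluster by an explicit factor. A trimmed average removes the bias.
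\end{abstract}

\noindent{\small\textit{Keywords:} Convolution-$t$ distributions, maximum likelihood threshold, heavy tails, high dimensions.}

\noindent{\small\textit{JEL Classification:} C13, C38, C46, C55}

\section{Introduction}

Large panels of financial variables have heavy tails, and their extreme movements tend to occur in groups. The convolution-$t$ distributions of Hansen and Tong (2024) describe both features through $Y=\mu+\Xi X$, where $X$ stacks $K$ independent multivariate $t$-vectors, or clusters, with sizes $n_k$ and degrees of freedom $\nu_k$. The likelihood is explicit, and structured versions have been fitted to 100 assets by Tong et al.\ (2024). The likelihood theory, including its extension to skewed clusters by Chen et al.\ (2026), keeps the dimension $n$ fixed.

This paper asks how the sample size, $T$, must grow with $n$ when $\Xi$ is unrestricted. The answer cannot be guessed from the two familiar special cases, the multivariate $t$-distribution ($K=1$) and independent component analysis ($K=n$).

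We obtain three results. First, with a known location and data in general position, the likelihood is bounded if and only if $T\geq n$ and $T\geq(n-n_k)(1+n_k/\nu_k)$ for every $k$. This requirement is linear in $n$ in both special cases, but it is about $n^2/(4\nu)$ for two equal clusters. Second, and this is our main result, we determine the behavior of the maximum likelihood estimator (MLE) when $T/n^2$ tends to any limit above the threshold. Here the location is known, $K\geq2$ and the proportions $n_k/n$ are fixed, and no true degrees of freedom equal two. In a normalized Frobenius norm, the scale matrix of cluster $k$ satisfies
\[
\hat\Omega_k\approx\Big(1-\frac{n_kh_k}{\hat\nu_kT}\Big)\Omega_k,
\]
where $h_k$ is the total size of the \emph{other} clusters that have infinite variance. With finite variances, the MLE therefore passes directly from non-existence to consistency. A single cluster with infinite variance makes it inconsistent for all remaining clusters. Third, in the same setting, the estimated degrees of freedom are consistent when $h_k=0$ and biased downwards otherwise, and a simple correction of $\hat\Omega_k$ restores consistency.

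Existence of the MLE for $K=1$ was studied by Kent and Tyler (1991) and Kent et al.\ (1994); see Ayadi et al.\ (2026) for the matrix-variate case. Fern\'andez and Steel (1999) showed that exactly fitted observations can make the likelihood of a multivariate $t$-regression unbounded, and Ng et al.\ (2026) examine the estimation of degrees of freedom in $t$-regressions. Our first result is elementary and rests on the mechanism of Fern\'andez and Steel, with the other clusters acting as regressors. The work lies in the second result, which concerns the global maximum of a non-concave likelihood with about as many parameters as observations.

The model is a parametric case of the multidimensional independent component analysis of Cardoso (1998). For $K=n$ and more than eight moments, Auddy and Yuan (2023) show that the optimal sample size is linear in $n$, whereas maximizing the sample kurtosis fails when $T=o(n^2)$. Our findings are closest in spirit to those for logistic regression, where Cand\`es and Sur (2020) locate an existence threshold and Sur and Cand\`es (2019) derive the bias above it. That likelihood is concave, and their methods differ from ours. We know of no earlier limit theory for the convolution-$t$ MLE in growing dimension.

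Section \ref{sec:exist} treats existence, Section \ref{sec:asy} contains the asymptotic results, and Section \ref{sec:sum} concludes. The proofs are collected in the Appendix.

\section{Existence of the Maximum Likelihood Estimator}\label{sec:exist}

We write $Y\sim\mathrm{CT}_{\boldsymbol n,\boldsymbol\nu}(\mu,\Xi)$ if $Y=\mu+\sum_k\Xi_kX_k$, where $\Xi=(\Xi_1,\ldots,\Xi_K)$ is an invertible $n\times n$ matrix and
\[
X_k=\sqrt{V_k}\,Z_k,\qquad Z_k\sim N(0,I_{n_k}),\qquad \nu_k/V_k\sim\chi^2_{\nu_k},
\]
with all $V_k$ and $Z_k$ independent. The distribution depends on $\Xi$ through $\Omega_k=\Xi_k\Xi_k'$, $k=1,\ldots,K$. Partition $I_n=(e_1,\ldots,e_K)$ in the same way as $\Xi$, and let $A=\Xi^{-1}$ and $A_k=e_k'A$. The log-likelihood function is
\begin{equation}
\ell_T=T\log|\det A|+\sum_{k=1}^K\Big[Tc_k-\frac{\nu_k+n_k}{2}\sum_{t=1}^T\log\Big(1+\frac{q_{kt}}{\nu_k}\Big)\Big],\qquad q_{kt}=|A_k(Y_t-\mu)|^2,\label{eq:ll}
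\end{equation}
where $c_k=\log\Gamma(\frac{\nu_k+n_k}2)-\log\Gamma(\frac{\nu_k}2)-\frac{n_k}2\log(\nu_k\pi)$. We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

If $\mu$ is known, set $p=n$ and $\tilde Y_t=Y_t-\mu$. If it is estimated, set $p=n+1$ and $\tilde Y_t=(Y_t',1)'$. The data are in \emph{general position} if any $\min(T,p)$ of the vectors $\tilde Y_t$ are linearly independent, which holds almost surely under the model. Define
\[
T_k^*=(p-n_k)\Big(1+\frac{n_k}{\nu_k}\Big),\qquad T^*(\boldsymbol\nu)=\max_kT_k^*.
\]

\begin{thm}[Existence]\label{thm:exist}
Suppose that the data are in general position.

(i) For fixed $\boldsymbol\nu$, $\ell_T$ is bounded above if and only if $T\geq\max\{p,T^*(\boldsymbol\nu)\}$.

(ii) Let $\boldsymbol\nu$ range over a compact set $\mathcal N\subset(0,\infty)^K$. If $T\geq p$ and $T>T^*(\boldsymbol\nu)$ for all $\boldsymbol\nu\in\mathcal N$, then $\ell_T$ attains its maximum.
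\end{thm}

\begin{example}
Let $n=500$ and $\nu_k=6$, with a known location and $K$ clusters of equal size. The smallest sample for which the MLE exists is as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$K$&1&2&5&20&500\\
$T$&500&10,667&7,067&2,455&583\\
\bottomrule
\end{tabular}
\end{center}
Twenty years of daily data are not enough for five clusters. The ten-dimensional application in Hansen and Tong (2024) is unaffected, since $T^*<18$ there.
\end{example}

\section{Asymptotic Properties above the Threshold}\label{sec:asy}

We now let $n\to\infty$ and denote the true degrees of freedom by $\boldsymbol\nu^0$.

\begin{assumption}\label{as:model}
$Y_1,\ldots,Y_T$ are iid $\mathrm{CT}_{\boldsymbol n,\boldsymbol\nu^0}(0,\Xi)$, where the location is known and $\Xi$ is any invertible matrix. The quantities $K\geq2$, $\gamma_k=n_k/n>0$ and $\nu_k^0\in(0,\infty)$ do not depend on $n$.
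\end{assumption}

\begin{assumption}\label{as:size}
$\nu_k^0\neq2$ for all $k$, and $T/n^2\to\tau<\infty$. The set $\mathcal N\subset(0,\infty)^K$ is fixed and compact, and $\tau>\gamma_k(1-\gamma_k)/\nu_k$ for all $k$ and all $\boldsymbol\nu\in\mathcal N$.
\end{assumption}

The bound on $\tau$ is sharp. If the reverse strict inequality holds for some $k$ and $\boldsymbol\nu$, then the likelihood is unbounded for large $n$ by Theorem \ref{thm:exist}.

\subsection{The Scale-Rotation Matrix}

We call cluster $l$ \emph{heavy} if $\nu_l^0<2$, and we set
\[
h_k=\sum_{l\neq k:\ \nu_l^0<2}n_l.
\]

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{as:model} and \ref{as:size} hold. Let $\hat{\boldsymbol\nu}\in\mathcal N$ be fixed or chosen from the data, and let $\hat\Xi=\hat A^{-1}$ be any global maximizer of $\ell_T$ at $\hat{\boldsymbol\nu}$. Define
\[
\hat\lambda_k=\frac{\|\hat A_k\Xi\|_F^2}{n_k},\qquad\hat\beta_k=1-\frac{n_kh_k}{\hat\nu_kT}.
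\]
After a relabeling of fitted clusters of equal size, the following holds for every $k$.

(i) With probability tending to one, $\|\hat\lambda_k^{-1/2}\hat A_k\Xi-Q_ke_k'\|_F^2\leq C\log n$ for some orthogonal matrix $Q_k$, where $C$ is a constant.

(ii) For every fixed $\varepsilon>0$, the number of observations with $\hat q_{kt}\leq\varepsilon$ is $h_k+o_p(n)$.

(iii) $\hat\lambda_k^{-1}=\hat\beta_k+o_p(1)$ and
\begin{equation}
\frac1n\big\|\hat A(\hat\Omega_k-\hat\beta_k\Omega_k)\hat A'\big\|_F^2\overset{p}{\to}0.\label{eq:shrink}
\end{equation}
\end{thm}

For comparison, $\|Q_ke_k'\|_F^2=\|\hat A\hat\Omega_k\hat A'\|_F^2=n_k$. Part (i) thus says that the MLE recovers each cluster up to one scalar, and part (iii) identifies that scalar. In the norm of (\ref{eq:shrink}), $\hat\Omega_k$ is consistent if and only if $h_k=0$. A typical $\hat q_{kt}$ is of order $n$, so the observations counted in part (ii) are nearly interpolated.

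The form of $\hat\beta_k$ can be understood from the weights $W_{kt}=(\nu_k+n_k)/(\nu_k+q_{kt})$. They average to one at the MLE, as Kent et al.\ (1994) observed for $K=1$. An interpolated observation has weight close to $n_k/\nu_k$, so $h_k$ of them use up the fraction $1-\hat\beta_k$ of the total. The fitted scale must shrink until the remaining weights make room.

The role of two degrees of freedom has a heuristic explanation. To interpolate order $n$ observations in cluster $k$, it is cheapest to tilt $A_k$ towards another cluster $l$ and fit the observations with the largest $V_l$. The log-likelihood gains a term of order $n^2\log n$. The loss on the rest of the sample is of order $n^{3-2/\nu_l^0}$ if $\nu_l^0>2$, but only of order $n^2$ if $\nu_l^0<2$.

\begin{example}
Take two equal clusters with known degrees of freedom. If both are Cauchy, then $T^*\approx n^2/4$ and $\hat\beta_k\approx1-T^*/T$. With twice the number of observations needed for existence, the MLE halves both scale matrices. If instead $\boldsymbol\nu^0=(3/2,6)$, then the cluster with infinite variance is estimated consistently, and the one with finite variance is not.
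\end{example}

\subsection{Degrees of Freedom and Bias Correction}

\begin{cor}\label{cor:df}
In Theorem \ref{thm:main}, let $\mathcal N=[\underline\nu,\overline\nu]^K$ contain $\boldsymbol\nu^0$ in its interior, and let $(\hat\Xi,\hat{\boldsymbol\nu})$ be a joint MLE. If $h_k=0$, then $\hat\nu_k\overset{p}{\to}\nu_k^0$. If $h_k>0$, then $\Pr(\hat\nu_k\leq\nu_k^0-c)\to1$ for some $c>0$.
\end{cor}

Because of this bias, $\hat{\boldsymbol\nu}$ may not reveal which clusters are heavy. The following correction does not need that information.

\begin{cor}\label{cor:trim}
In Theorem \ref{thm:main}, let $\tilde\beta_k=T^{-1}\sum_tn_k/\hat q_{kt}$, where the $n$ smallest values of $\hat q_{kt}$ are left out of the sum. Then $\tilde\beta_k-\hat\beta_k\overset{p}{\to}0$, and $\hat\Omega_k/\tilde\beta_k$ is consistent for $\Omega_k$ in the norm of (\ref{eq:shrink}).
\end{cor}

Prior bounds on $\Xi$ allow the clusters to be recovered, up to scale, from far fewer observations.

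\begin{prop}\label{prop:restr}
Suppose that Assumption \ref{as:model} holds, $T=O(n^2)$, and $T/(n\log n)\to\infty$. Let $\hat\Xi$ maximize $\ell_T$ at $\boldsymbol\nu^0$ over the matrices with singular values in a fixed interval $[1/R,R]$, and suppose that $\Xi$ is one of them. Then part (i) of Theorem \ref{thm:main} holds with $C\log n$ replaced by $Cn^2(\log n)/T=o(n)$.
\end{prop}

\section{Summary}\label{sec:sum}

With two or more clusters of size proportional to $n$, the unrestricted convolution-$t$ MLE needs order $n^2$ observations to exist. Under Assumptions \ref{as:model} and \ref{as:size}, it is consistent at every limit of $T/n^2$ above the threshold if all variances are finite, and it has an explicit and correctable bias otherwise.

The results concern global maximizers, and they do not apply to block-restricted $\Xi$. We have not treated $\nu_k^0=2$, a growing number of clusters, or an estimated location in Theorem \ref{thm:main}. With heavy clusters, the error bounds in our proof vanish only logarithmically, so the limit may be approached slowly.

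\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix of Proofs}

\pf{Theorem \ref{thm:exist}} If $T<p$, we can find $a\neq0$ (and $\mu$, if it is free) with $a'(Y_t-\mu)=0$ for all $t$. Taking $sa'$ as the first row of $A$ and letting $s\to\infty$ gives $\ell_T\to\infty$. If $p\leq T<T_k^*$, choose an invertible $A$ (and $\mu=Y_1$, if it is free) with $q_{kt}=0$ for $t\leq p-n_k$. When $A_k$ is multiplied by $s\geq1$,
\[
\ell_T\geq[Tn_k-(\nu_k+n_k)(T-p+n_k)]\log s-C=\nu_k(T_k^*-T)\log s-C\to\infty.
\]

Now let $T\geq\max\{p,T^*(\boldsymbol\nu)\}$. Write $A_k(Y_t-\mu)=\tilde A_k\tilde Y_t$, where $\tilde A_k$ is $A_k$ or $(A_k,-A_k\mu)$. By Fischer's inequality, $|\det A|\leq\prod_k\det(\tilde A_k\tilde A_k')^{1/2}$, so each cluster can be treated separately. Let $s_1\geq\cdots\geq s_{n_k}$ be the singular values of $\tilde A_k$, and set $\alpha_i=\log^+s_i$ and $\alpha_{n_k+1}=0$.

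The span of any $p-i+1$ observations contains a unit vector from the span of the first $i$ right singular vectors. Hence the $(p-i+1)$-th smallest $q_{kt}$ is at least $\kappa s_i^2$, where $\kappa>0$ depends only on the data. The contribution of cluster $k$ to $\ell_T$ is therefore at most
\[
C+T\sum_i\alpha_i-(\nu_k+n_k)\Big[(T-p)\alpha_1+\sum_i\alpha_i\Big]=C-\sum_{i=1}^{n_k}(\alpha_i-\alpha_{i+1})F(i),
\]
where $F(i)=(\nu_k+n_k)(T-p+i)-Ti$. This function is affine in $i$, with $F(0)\geq0$ and $F(n_k)=\nu_k(T-T_k^*)\geq0$, which proves (i).

In (ii), $F(i)\geq c>0$ for $1\leq i\leq n_k$, uniformly on $\mathcal N$, so $\ell_T\leq C-c\sum_k\log^+\|\tilde A_k\|$. We also have $\ell_T\leq C+T\log|\det A|$. The upper level sets of $\ell_T$ are thus compact.\epf

\subsection*{Notation and Standard Facts}

By equivariance we take $\Xi=I$, so the observations are $x_t$, with blocks $x_{jt}=\sqrt{V_{jt}}z_{jt}$. For an index set $S$, the matrices $X[S]$, $X_j[S]$, $Z[S]$ and $Z_j[S]$ have the corresponding vectors as columns. Let $D_v=\mathrm{diag}(v_1I_{n_1},\ldots,v_KI_{n_K})$ and $L=\log n$.

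The positive constants $c$ and $C$ may change between occurrences. So may $\Lambda$, which denotes a fixed power of $L$. All bounds hold on events that have probability tending to one and do not depend on $\boldsymbol\nu$ or on the choice of maximizer. We enlarge $\mathcal N$ to be invariant under permutations of clusters of equal size, which preserves Assumption \ref{as:size}.

For invertible $A$, put
\[
\lambda_k=\|A_k\|_F^2/n_k,\qquad G_k=\lambda_k^{-1/2}A_k,\qquad g_{kt}=|G_kx_t|^2=q_{kt}/\lambda_k.
\]
The matrix $G$ has row blocks $G_k$ and blocks $G_{kj}=G_ke_j$. Since $\|G\|_F^2=n$, we have $|\det G|\leq1$. Let $\Phi_\nu(A)=\ell_T(A,\boldsymbol\nu)-\ell_T(I,\boldsymbol\nu)$, let $f_A$ be the density with parameters $(A,\boldsymbol\nu^0)$, and let $\Phi(A)=\Phi_{\nu^0}(A)$. Then
\begin{equation}
\log\frac{f_A(x_t)}{f_I(x_t)}=\log|\det G|-\sum_j\Big[\frac{\nu_j^0}2\log\lambda_j+\frac{\nu_j^0+n_j}2\,\xi_{jt}\Big],\qquad\xi_{jt}=\log\frac{\nu_j^0/\lambda_j+g_{jt}}{\nu_j^0+|x_{jt}|^2}.\label{eq:lr}
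\end{equation}

We have $\E V_j^{-1}=1$ and $\Pr(u\leq V_j\leq2u)\asymp\Pr(V_j\geq u)\asymp u^{-\nu_j^0/2}$ for $u\geq1$. We also use the following facts. The weights $w_t$ and the sets $U$ depend only on $V=(V_{jt})$, and only finitely many choices of them occur.
\begin{itemize}
\item[(F1)] $c/L\leq V_{jt}\leq n^C$ and $|z_{jt}|^2/n_j\to1$, uniformly in $t$.
\item[(F2)] $\|Z[S]\|^2\leq CnL$ for all $S$ with $|S|\leq2n$.
\item[(F3)] $\|\sum_tw_tz_tz_t'\|\leq C(\sum_tw_t+n\max_tw_t)$ for weights $w_t\geq0$.
\item[(F4)] If $|U|/n\to\infty$ and $v_j\leq V_{jt}\leq2v_j$ for all $j$ and $t\in U$, then for all matrices $M$,
\[
\sum_{t\in U}|Mx_t|\geq c|U|\,\|MD_v^{1/2}\|_F,\qquad\sum_{t\in U}|Mx_t|^2\leq C|U|\,\|MD_v^{1/2}\|_F^2.
\]
\item[(F5)] A Gaussian vector $\zeta\in\mathbb R^m$ with any mean and covariance at least $\sigma^2I$ satisfies $\Pr(|\zeta|^2\leq\varepsilon m\sigma^2)\leq(e\varepsilon)^{m/2}$.
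\end{itemize}
Facts (F1)--(F3) follow from standard tail bounds, Chevet's inequality and union bounds; see Vershynin (2018). The first bound in (F4) follows by symmetrization and contraction when $M$ has one row. It extends to general $M$ because $|Mx|=\sqrt{\pi/2}\,\E|\zeta'Mx|$ for standard Gaussian $\zeta$. The second bound follows from (F3). For (F5), multiply the maximum of the density by the volume of the ball.

\subsection*{Locating the Maximizer}

\begin{lem}\label{lem:foc}
If $A$ maximizes $\Phi_\nu$ for some $\boldsymbol\nu\in\mathcal N$, then $\|G\|\leq C$, $c\leq\lambda_k\leq n^C$, and
\begin{equation}
\Phi(A)\geq\Phi_\nu(A)-CT\log(2+\max_k\lambda_k).\label{eq:transfer}
\end{equation}
\end{lem}

\pf{Lemma \ref{lem:foc}} Differentiating along $(I+sM)A_k$, and then taking the trace, gives
\begin{equation}
\sum_tW_{kt}A_kx_tx_t'A_k'=TI_{n_k},\qquad\sum_tW_{kt}=T.\label{eq:foc}
\end{equation}
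Let $U=\{t:V_t\in[1,2]^K\}$, so that $|U|\geq cT$. By (F4), $\sum_UW_{kt}^{-1}\leq CT(\lambda_k+1/n)$. The Cauchy--Schwarz inequality gives $T\geq|U|^2/\sum_UW_{kt}^{-1}$, and hence $\lambda_k\geq c$. For a unit vector $a$ it also gives
\[
T\geq\frac{(\sum_U|a'A_kx_t|)^2}{\sum_UW_{kt}^{-1}}\geq\frac{cT|A_k'a|^2}{\lambda_k}.
\]
Thus $\|G_k\|\leq C$. As $\|G_k\|_F^2=n_k$, at least $c_0n$ singular values of $G_k$ exceed $1/2$, for a constant $0<c_0<\gamma_k/2$.

By (F1), (F5) and a union bound, each observation has distance at least $n^{-C}$ from the span of any $(1-c_0)n$ or fewer others. So the smallest singular value of $X[S]$ is at least $n^{-C}$ whenever $|S|\leq(1-c_0)n+1$. The intersection argument in the proof of Theorem \ref{thm:exist} now shows:
\begin{itemize}
\item[($*$)] If $G_k$ has $r\geq c_0n$ singular values of size at least $s$, then at most $n-r$ observations have $g_{kt}<s^2n^{-C}$.
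\end{itemize}
In particular, at most $n$ observations have $g_{kt}<n^{-C}$. Their terms in the first sum in (\ref{eq:foc}) have total trace at most $n(\nu_k+n_k)\leq CT$, so their sum has at most $C$ eigenvalues above $T/2$. The remaining terms sum to at most $n^CG_kG_k'$. It follows that all but $C$ singular values of $G_k$ exceed $n^{-C}$. A second use of ($*$) yields
\[
\frac{\nu_kT}{\nu_k+n_k}=\sum_t\frac{\nu_k}{\nu_k+q_{kt}}\leq n-n_k+C+\frac{n^C}{\lambda_k}.
\]
By Assumption \ref{as:size}, the left side exceeds $n-n_k+cn$. Hence $\lambda_k\leq n^C$.

Finally, on the segment from $\boldsymbol\nu$ to $\boldsymbol\nu^0$, the derivative of $\Phi_\nu(A)$ in $\nu_k$ is bounded in absolute value by $C\sum_t[F(q_{kt})+F(|x_{kt}|^2)]$, where $F(q)=1+n/(1+q)+\log(1+q/n)$. So (\ref{eq:transfer}) follows from (\ref{eq:foc}), the bound $q_{kt}\leq Cn\lambda_k\sum_jV_{jt}$, and the law of large numbers.\epf

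The next lemma uses the covering and Hellinger affinity method for sieve estimators; see Wong and Shen (1995). We apply it conditionally on $V$, where the data are Gaussian.

\begin{lem}\label{lem:shape}
Let Assumption \ref{as:model} hold, with $T=O(n^2)$ and $\delta=n^2L/T=o(n)$. The following holds uniformly over invertible $A$ with $\|G\|\leq C$, $c\leq\lambda_k\leq n^C$ and $\Phi(A)\geq-Cn^2L$.

(a) For a given set $U$ determined by $V$, $\sum_{t\in U}\log[f_A(x_t)/f_I(x_t)]\geq-Cn^2L$.

(b) There are a size-preserving permutation $\pi$ and orthogonal $Q_k$ with $\|G_k-Q_ke_{\pi(k)}'\|_F^2\leq C\delta$.
\end{lem}

\pf{Lemma \ref{lem:shape}} Round the entries of $A$ to a grid of mesh $n^{-C}$. The determinant is affine in each entry, so the directions of rounding can be chosen such that $|\det A|$ does not decrease. For large $C$, each $\log f_A(x_t)$ then falls by at most one, and $G$ changes by $o(1)$ in Frobenius norm. The rounded matrices $\tilde A$ lie in a fixed set with at most $e^{Cn^2L}$ elements.

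Let $\varphi_{A,v}$ be the $N(0,A^{-1}D_vA'^{-1})$ density. If $v\leq\bar v\leq e^{1/n}v$ coordinatewise, then $\varphi_{A,v}\leq e^{1/2}\varphi_{A,\bar v}$. Round each $\log V_j$ up to a multiple of $1/n$, and let $p_v$ be the probabilities of the rounded vector. Then $f_A\leq e^{1/2}\sum_vp_v\varphi_{A,v}$, and $\sum_v\sqrt{p_v}\leq Cn^{K/2}$ because the density of $\log V_j$ decays exponentially. The formula for the affinity of two Gaussian distributions gives
\[
\E\Big[\Big(\frac{f_{\tilde A}(x_t)}{\varphi_{I,V_t}(x_t)}\Big)^{1/2}\Bigm|V\Big]\leq Cn^{K/2}e^{-b_t(\tilde A)},\qquad b_t(\tilde A)=\inf_v\frac12\sum_{i=1}^n\log\frac{s_i+s_i^{-1}}2\geq0,
\]
where $s_i$ are the singular values of $D_v^{-1/2}\tilde AD_{V_t}^{1/2}$. In the other direction, integration over $V_t\leq v\leq e^{1/n}V_t$ shows that
\[
\log\frac{\varphi_{I,V_t}(x_t)}{f_I(x_t)}\leq KL+C\sum_j(1+|\log V_{jt}|+V_{jt}^{-1}).
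\]
Markov's inequality and a union bound now give, for a given $U$ and all $\tilde A$,
\begin{equation}
\sum_{t\in U}\log\frac{f_{\tilde A}(x_t)}{f_I(x_t)}\leq Cn^2L-2\sum_{t\in U}b_t(\tilde A).\label{eq:chernoff}
\end{equation}
Part (a) follows by applying this to the complement of $U$.

It suffices to prove (b) for $\tilde A$, which we again call $A$. With the full sample, (\ref{eq:chernoff}) gives $\sum_tb_t\leq CT\delta$. Each of the boxes $[1,2]^K$ and $\prod_j[8^j,2\cdot8^j]$ contains $V_t$ for at least $cT$ indices. So they contain points $V_{t_1}$ and $V_{t_2}$, respectively, with $b_{t_1},b_{t_2}\leq C\delta$.

Choose $v$ such that the singular values of $M_1=D_v^{-1/2}GD_{V_{t_1}}^{1/2}$ satisfy $\sum_i\log\frac{s_i+1/s_i}2\leq C\delta$. All but $o(n)$ of them lie in $[1/2,2]$. The $k$-th row block shows that $M_1$ has $cn$ singular values above $cv_k^{-1/2}$ and $n_k$ singular values below $Cv_k^{-1/2}$. Hence $v_k\asymp1$ and $\|M_1\|\leq C$. It follows that $\sum_i(s_i-1)^2\leq C\delta$, so $\|M_1-O\|_F^2\leq C\delta$ for an orthogonal $O$.

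The same argument at $t_2$ gives a matrix $M_2=D_\rho^{-1/2}M_1D_r^{1/2}$ with $\|M_2M_2'-I\|_F^2\leq C\delta$, where $\rho_k\asymp1$ and $r_j=V_{jt_2}/V_{jt_1}$. Therefore
\[
\sum_{k,j}(r_j-\rho_k)^2\|O_{kj}\|_F^2=\|OD_rO'-D_\rho\|_F^2\leq C\delta.
\]
The $r_j$ are at least one apart. If $r_{\pi(k)}$ is nearest to $\rho_k$, then $\|O_{kj}\|_F^2\leq C\delta$ for all $j\neq\pi(k)$. Orthogonality of $O$ forces $\pi$ to be a permutation with $|n_k-n_{\pi(k)}|\leq C\delta$, and so $n_k=n_{\pi(k)}$.

The singular values of $O_{k\pi(k)}$ are at most one, and their squares sum to at least $n_k-C\delta$. This block is thus within $C\sqrt\delta$ of an orthogonal $Q_k$ in Frobenius norm. Hence $G_k$ is within $C\sqrt\delta$ of a positive multiple of $Q_ke_{\pi(k)}'$, and $\|G_k\|_F^2=n_k$ gives (b).\epf

\pf{Proposition \ref{prop:restr}} The matrix $A=\hat A\Xi$ has singular values in $[R^{-2},R^2]$, and $\Phi(A)\geq0$. Apply Lemma \ref{lem:shape}(b).\epf

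From now on, $A$ maximizes $\Phi_\nu$. Rotating its row blocks, and permuting blocks of equal size together with $\boldsymbol\nu$, leaves $\ell_T$ unchanged. By Lemmas \ref{lem:foc} and \ref{lem:shape}, we may therefore assume that
\begin{equation}
\|G-I\|_F^2\leq CL.\label{eq:near}
\end{equation}
Set $u_j=n^{2/\nu_j^0}$ if cluster $j$ is heavy, and $u_j=n$ otherwise.

\begin{lem}\label{lem:off}
(a) All but $CnL$ observations satisfy $g_{kt}\geq cnV_{kt}$.

(b) There is a power $\Lambda_1\geq L^2$ of $L$ such that $\|G_{kj}\|_F^2\leq\Lambda_1n/u_j$ for all $j\neq k$.
\end{lem}

\pf{Lemma \ref{lem:off}} By (\ref{eq:near}), $G_k$ can be approximated within $n^{-C}$ by one of $e^{Cn^2L}$ fixed matrices $M$ whose $k$-th block has at least $n_k/2$ singular values above $1/2$. For small $c$, (F5) gives $\Pr(|Mx_t|^2\leq2cnV_{kt}\mid V)\leq e^{-n}$. The probability that some $M$ has $m$ such observations is at most $e^{Cn^2L}T^me^{-nm}$. Taking $m$ to be a large multiple of $nL$ proves (a).

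In (b), only heavy $j$ is not covered by (\ref{eq:near}). Let $u=u_jL^{-6/\nu_j^0}$ and
\[
U=\{t:V_{jt}\in[u,2u],\ V_{it}\in[1,2]\text{ for }i\neq j\},
\]
so that $|U|\asymp nL^3$. In (\ref{eq:lr}), all $\xi_{it}\geq-CL$, and by (a) all but $CnL$ of them satisfy $\xi_{it}\geq-C$. By (F4) and the Paley--Zygmund inequality, at least $c|U|$ members of $U$ have $g_{kt}\geq cu\|G_{kj}\|_F^2$. Summing (\ref{eq:lr}) over $U$ and using Lemma \ref{lem:shape}(a), we get
\[
-Cn^2L\leq Cn(|U|+nL^2)-cn|U|\log^+\big(u\|G_{kj}\|_F^2/n\big).
\]
Hence $\|G_{kj}\|_F^2\leq Cn/u$.\epf

\subsection*{An Upper Bound on the Number of Interpolated Observations}

Let $d=\lceil n/L^2\rceil$ and $\Lambda_2=L^5\Lambda_1$, and let $\Lambda_3$ be a large power of $L$. We call an observation
\begin{itemize}
\item \emph{ordinary} if $V_{jt}\leq u_j/\Lambda_2$ for all $j$;
\item \emph{of type $l$}, for heavy $l$, if $u_l/\Lambda_2<V_{lt}\leq\Lambda_3u_l$ and $V_{jt}\leq\Lambda_3$ for all $j\neq l$;
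\item \emph{exceptional} otherwise.
\end{itemize}
The expected number of exceptional observations is at most $n^{1-c}+Cn\Lambda_2\Lambda_3^{-c}$. We choose $\Lambda_3$ to make this $o(d)$, so there are at most $d$ of them. Define
\[
S_k=\{t:g_{kt}\leq n/L^4\},\qquad S_{kl}=\{t\in S_k:t\text{ is of type }l\}\quad\text{for heavy }l\neq k.
\]

\begin{lem}\label{lem:count}
(a) $|S_{kl}|\leq n_l+d$, and at most $2d$ members of $S_k$ lie in no $S_{kl}$. Thus $|S_k|\leq h_k+Cd$.

(b) For every $\varepsilon>0$, all but $o(T)$ observations satisfy $|g_{kt}/(n_kV_{kt})-1|\leq\varepsilon$. Moreover, $T^{-1}\sum_{t\notin S}n_k/(a+g_{kt})\to1$, uniformly over $a\in[0,C]$ and $S\supseteq S_k$ with $|S|\leq n$.

(c) $\lambda_k\leq C$ and
\begin{equation}
\frac1{\lambda_k}=1-\frac{n_k}{\nu_kT}\sum_{t\in S_k}\frac{\nu_k}{\nu_k+q_{kt}}+o(1).\label{eq:scale}
\end{equation}
\end{lem}

\pf{Lemma \ref{lem:count}} For each set $S$ of $n_l+d$ observations of type $l$, let $H_j=X_j[S]\,\mathrm{diag}(V_{kt}^{-1/2})_{t\in S}$, so that $H_k=Z_k[S]$. Choose an orthogonal projection $P$ of rank $d$, depending only on $H_l$, with $H_lP=0$. Then $\|H_kP\|_F^2\sim\chi^2_{n_kd}$. Since $T^{2n}e^{-cnd}\to0$, we have $\|H_kP\|_F^2\geq cn^2/L^2$ for all such $S$. On the other hand,
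\[
\|H_kP\|_F\leq\Big\|\sum_jG_{kj}H_j\Big\|_F+\|(G_{kk}-I)H_k\|_F+\sum_{j\neq k,l}\|G_{kj}H_j\|_F.
\]
Suppose that $S\subseteq S_k$. By (F1), (F2), (\ref{eq:near}) and Lemma \ref{lem:off}(b), the squares of the three terms are at most $Cn^2/L^3$, $CnL^2$ and $Cn^2L^2\Lambda_1/\Lambda_2=Cn^2/L^3$. This is a contradiction.

The same argument, with $P=I$ and no index $l$, shows that $S_k$ cannot contain $d$ observations that are ordinary or of type $k$. Adding the exceptional observations gives (a).

For fixed $R$, (F3) and (\ref{eq:near}) bound the sum of $|(G-I)x_t|^2$ over $\{t:V_t\in[1/R,R]^K\}$ by $CRTL=o(Tn)$. Together with (F1), and letting $R\to\infty$, this gives the first claim in (b). Outside $S_k$, the exceptions in Lemma \ref{lem:off}(a) contribute at most $CnL^5=o(T)$ to the sum in the second claim. All other terms are dominated by $C/V_{kt}$, so the average converges to $\E V_k^{-1}=1$.

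By (\ref{eq:foc}), $T^{-1}\sum_tn_k/(\nu_k+q_{kt})\to1$. Splitting the sum at $S_k$ and using (b) with $a=\nu_k/\lambda_k$ gives (\ref{eq:scale}). Part (a) and Assumption \ref{as:size} then give $1/\lambda_k\geq c$.\epf

\subsection*{A Matching Lower Bound}

We first construct a matrix with a large likelihood. We then show that the maximizer can match it only if the sets $S_{kl}$ are almost as large as Lemma \ref{lem:count} allows.

\begin{lem}\label{lem:gain}
$\Phi_\nu(A)\geq\frac12L\sum_kn_kh_k-Cn^2L^{1/2}$.
\end{lem}

\pf{Lemma \ref{lem:gain}} For heavy $l$, let $U_l$ consist of the first $m_l=\lfloor(1-L^{-1/2})n_l\rfloor$ indices with $V_{lt}\in[cu_l,2cu_l]$ and $V_{jt}\in[1,2]$ for $j\neq l$. There are enough of them if $c$ is small, and the sets $U_l$ are disjoint. Define $B_{kl}=X_k[U_l]X_l[U_l]^+$ for heavy $l\neq k$, where $+$ denotes the Moore--Penrose inverse, and let the other blocks of $B$ be zero. The mean of the inverse Wishart distribution gives
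\[
\E(\|B_{kl}\|_F^2\mid V)\leq\frac{Cn}{u_l}\,\frac{m_l}{n_l-m_l-1}\leq\frac{CnL^{1/2}}{u_l}\to0.
\]
We bound $\Phi_\nu(I-B)$ from below. Since $\mathrm{tr}B=0$, we have $\log\det(I-B)\geq-\|B\|_F^2=o(1)$. It remains to show that, for each $k$,
\begin{equation}
\sum_t\log\frac{\nu_k+|x_{kt}-B_kx_t|^2}{\nu_k+|x_{kt}|^2}\leq-h_kL+CnL^{1/2}.\label{eq:comp}
\end{equation}

If $t\in U_l$ with $l\neq k$, then $x_{kt}-B_kx_t=-\sum_{j\neq k,l}B_{kj}x_{jt}$, whose conditional second moment is $o(1)$. Also $|x_{kt}|^2\geq cn$. These observations contribute at most $-h_kL+CnL^{1/2}$.

For any other $t$, write $a=x_{kt}$ and $b=B_kx_t$. Its term in (\ref{eq:comp}) is at most
\[
\log\Big(1+\frac{|b|^2}{|a|^2}\Big)+\frac{\nu_k}{|a|^2}-\frac{2a'b}{|a|^2+|b|^2}.
\]
The middle terms sum to $O(T/n)$. Given $V$ and $B_k$, the last terms are independent, symmetric and bounded by one, so they sum to $O_p(n)$. For the first term, $a$ and $b$ are independent given $V$, and $\E\log(1+sV_l)\leq Cs^{\nu_l^0/2}$ for heavy $l$ and all $s>0$. By Jensen's inequality, the sum of the first terms has expectation at most
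\[
T\sum_l\E\log\Big(1+\frac{CL^{1/2}V_l}{u_lV_k}\Big)\leq Cn\sum_lL^{\nu_l^0/4}=o(nL^{1/2}),
\]
where $l$ runs over the heavy clusters other than $k$. This proves (\ref{eq:comp}).\epf

The next proof smooths the maximizer with a random perturbation, as in the PAC-Bayesian method of Catoni (2007).

\begin{lem}\label{lem:occam}
$\Phi_\nu(A)\leq\frac12\sum_kn_k\sum_{t\in S_k}[L-\log(1+g_{kt})]+Cn^2\log L$.
\end{lem}

\pf{Lemma \ref{lem:occam}} Since $\lambda_k\asymp1$, equations (\ref{eq:lr})--(\ref{eq:foc}) give $\Phi_\nu(A)\leq\Phi(G)+CT$. Jensen's inequality and (\ref{eq:foc}) give $\sum_t\log(\nu_k+q_{kt})\geq T\log(\nu_k+n_k)$, whereas $\sum_t\log(\nu_k+|x_{kt}|^2)\leq T(L+C)$. From $\Phi_\nu(A)\geq0$ we conclude that $\log|\det G|\geq-Cn$.

Put $u_{kj}=u_j$ for $j\neq k$ and $u_{kk}=n$. Let $\Gamma$ be an auxiliary matrix with independent entries, uniform on $[-\sigma_{kj},\sigma_{kj}]$ in block $(k,j)$, where $\sigma_{kj}^2=1/(\Lambda_2nu_{kj})$. Then $\|\Gamma\|_F=o(1)$. By (\ref{eq:near}) and Lemma \ref{lem:off}(b), $(I+\Gamma)G$ always lies in a nonrandom set
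\[
\mathcal B=\{M:\|(M-I)_{kj}\|_F^2\leq\Lambda n/u_{kj}\text{ for all }k,j\}.
\]
It is uniformly distributed on a subset of volume $|\det G|^n\prod_{k,j}(2\sigma_{kj})^{n_kn_j}\geq e^{-Cn^2\log L}\,\mathrm{vol}(\mathcal B)$. Because $\E e^{\Phi(M)}=1$ for invertible $M$, the average of $e^{\Phi}$ over $\mathcal B$ is at most $n$, by Markov's inequality. Jensen's inequality therefore gives
\[
\E_\Gamma\Phi((I+\Gamma)G)\leq Cn^2\log L.
\]
Next, $\E_\Gamma\log\det(I+\Gamma)\geq-\E_\Gamma\|\Gamma\|_F^2\geq-1$. With $s_{kt}=\E_\Gamma|\Gamma_kGx_t|^2$, concavity of the logarithm yields
\begin{equation}
\Phi(G)\leq Cn^2\log L+\sum_k\frac{\nu_k^0+n_k}2\sum_t\log\Big(1+\frac{s_{kt}}{\nu_k^0+g_{kt}}\Big).\label{eq:smooth}
\end{equation}

Let $\omega_t=\sum_iV_{it}/u_i$. By (F1) and Lemma \ref{lem:off}(b), $g_{jt}\leq Cn(V_{jt}+\Lambda_1n\omega_t)\leq C\Lambda_1nu_j\omega_t$. Hence
\[
s_{kt}\leq\sum_j\frac{g_{jt}}{\Lambda_2u_{kj}}\leq\frac{g_{kt}}n+\frac{n\omega_t}{L^4}.
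\]
The logarithm in (\ref{eq:smooth}) is thus at most $1/n+\log(1+\omega_t)$ for $t\notin S_k$, and at most $L-\log(1+g_{kt})+C+\log(1+\omega_t)$ for $t\in S_k$. Since no $\nu_i^0$ equals two, $\E\log(1+\omega_t)\leq C/n$. So $\sum_t\log(1+\omega_t)\leq n\log L$, and the result follows.\epf

The last lemma needs two published results.
\begin{itemize}
\item Szarek (1991): If $d\leq m/2$, then with probability at least $1-Ce^{-cd^2}$, an $m\times m$ standard Gaussian matrix has at most $d$ singular values below $cd/\sqrt m$.
\item Spielman and Srivastava (2012): Let $P$ be an orthogonal projection of rank $r$ on $\mathbb R^m$, and let $0<\varepsilon<1$. There is a set of at least $\lfloor(1-\varepsilon)^2r\rfloor$ coordinates such that $|Pw|^2\geq\varepsilon^2(r/m)|w|^2$ for all $w$ supported on it.
\end{itemize}

\begin{lem}\label{lem:interp}
For each heavy $l\neq k$, there is a set $S''\subseteq S_{kl}$ with $|S''|=n_l-o(n)$ and $\sum_{t\in S''}\log(1+q_{kt}/\nu_k)=o(n)$.
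\end{lem}

\pf{Lemma \ref{lem:interp}} Combining Lemmas \ref{lem:gain} and \ref{lem:occam} with the upper bounds in Lemma \ref{lem:count}(a), we obtain
\[
|S_{kl}|\geq n_l-CnL^{-1/2},\qquad\sum_{t\in S_k}\log(1+q_{kt})\leq CnL^{1/2}.
\]
Let $S'$ contain the $m=\lfloor(1-L^{-1/4})n_l\rfloor$ members of $S_{kl}$ with the smallest $q_{kt}$, and let $q^*$ be the largest of these values. Then $|S_{kl}\setminus S'|\asymp nL^{-1/4}$, so $\log(1+q^*)\leq CL^{3/4}$ and $q^*\leq n^{o(1)}$.

\emph{A well-conditioned subset.} Let $H=G_lX[S']\,\mathrm{diag}(V_{lt}^{-1/2})_{t\in S'}$. By (F2) and (\ref{eq:near}), $\|H-Z_l[S']\|_F^2\leq CnL^2$. Szarek's bound holds simultaneously for all sets of $n_l$ observations, because $T^ne^{-cd^2}\to0$. It is inherited by subsets of columns, so $Z_l[S']$ has at most $d$ singular values below $cd/\sqrt n$. The matrix $H-Z_l[S']$ has at most $CL^6\leq d$ singular values above half of that level. Thus $|Hw|\geq(\sqrt n/\Lambda)|Pw|$ for all $w$, where $P$ is an orthogonal projection of rank at least $m-2d$.

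The Spielman--Srivastava theorem with $\varepsilon=L^{-2}$ now provides $S''\subseteq S'$ with $|S'\setminus S''|\leq Cd$, such that the smallest singular value of $G_lX[S'']$ is at least $(nu_l/\Lambda)^{1/2}$.

\emph{Exact interpolation.} Define $\Delta=-A_kX[S'']\,(G_lX[S''])^+$, so that
\[
\|\Delta\|_F^2\leq\Lambda q^*/u_l\leq n^{o(1)}/u_l.
\]
Replacing $A_k$ by $A_k+\Delta G_l$ leaves the determinant unchanged and sets $q_{kt}$ to zero on $S''$. Because $A$ is a maximizer,
\begin{equation}
\sum_{t\in S''}\log\Big(1+\frac{q_{kt}}{\nu_k}\Big)\leq2\sum_{t\notin S''}\log\Big(1+\frac{|\Delta G_lx_t|}{\sqrt{\nu_k+q_{kt}}}\Big).\label{eq:final}
\end{equation}
We split the right side into four groups and show that each contributes $o(n)$. Recall that $u_l\geq n^{1+c}$.

\emph{Group 1:} the exceptional observations, $S'\setminus S''$, and the members of $S_k$ that lie in no $S_{kj}$. There are at most $Cd$ of them, and each contributes at most $CL$.

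\emph{Group 2:} $S_{kl}\setminus S'$. Here $q_{kt}\geq q^*$, and (F2) gives $\sum|\Delta G_lx_t|^2\leq\Lambda nu_l\|\Delta\|_F^2\leq\Lambda nq^*$. By concavity, the contribution is at most $CnL^{-1/4}\log L$.

\emph{Group 3:} $S_{kj}$ for heavy $j\neq k,l$. By (F2) and Lemma \ref{lem:off}(b), $\|G_lX[S_{kj}]\|^2\leq\Lambda n^2$. Hence $\sum|\Delta G_lx_t|\leq\Lambda n^{3/2}\|\Delta\|_F=o(n)$.

\emph{Group 4:} the remaining observations. They have $q_{kt}\geq n/\Lambda$ and $V_{jt}\leq\Lambda_3u_j$ for all $j$. Fix $j$ and let $w_t=\sqrt{V_{jt}}\,1\{V_{jt}\leq\Lambda_3u_j\}$. Then $\E w_t\leq\Lambda(1+\sqrt{u_j}/n)$. By (F3) and the Cauchy--Schwarz inequality, for all $M$,
\[
\sum_tw_t|Mz_{jt}|\leq\Big(\sum_tw_t\Big)^{1/2}\Big(\sum_tw_t|Mz_{jt}|^2\Big)^{1/2}\leq\Lambda\|M\|_F\,(n^2+n\sqrt{u_j}).
\]
Take $M=\Delta G_{lj}$. Its squared Frobenius norm is at most $n^{o(1)}/u_l$ for $j=l$, and at most $n^{1+o(1)}/(u_lu_j)$ for $j\neq l$. Summing over $j$ and dividing by $(n/\Lambda)^{1/2}$ bounds the contribution by $n^{o(1)}(n^{3/2}u_l^{-1/2}+n^{1/2})=o(n)$.\epf

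\subsection*{The Main Theorem and its Corollaries}

\pf{Theorem \ref{thm:main}} Part (i) is (\ref{eq:near}). An observation with $q_{kt}\leq\varepsilon$ belongs to $S_k$ for large $n$, so Lemma \ref{lem:count}(a) gives the upper bound in (ii). Lemma \ref{lem:interp} gives the lower bound. Since $\nu/(\nu+q)\geq1-\log(1+q/\nu)$, the same lemmas show that
\[
\sum_{t\in S_k}\frac{\nu_k}{\nu_k+q_{kt}}=h_k+o(n).
\]
By (\ref{eq:scale}), $1/\lambda_k=\hat\beta_k+o(1)$.

Finally, $A\hat\Omega_kA'=e_ke_k'$ and $\Omega_k=e_ke_k'$. From $A=D_\lambda^{1/2}G$, $\lambda_j\asymp1$, $\|G\|\leq C$ and (\ref{eq:near}), we have $\|A\Omega_kA'-\lambda_ke_ke_k'\|_F^2\leq CL$. This gives (\ref{eq:shrink}).\epf

\pf{Corollary \ref{cor:df}} Let $\eta(\nu)=\log(\nu/2)-\psi(\nu/2)$, where $\psi$ is the digamma function. Then $\eta$ is strictly decreasing, and $\E\log V_k=\eta(\nu_k^0)$. By Lemma \ref{lem:count}(b),
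\[
\frac1T\sum_t\log\frac{\hat\nu_k+q_{kt}}{\lambda_kn_k}\to\eta(\nu_k^0).
\]
The terms are uniformly integrable under the empirical distribution, because they lie between $-\log(CW_{kt})$ and $\log(C+C\sum_jV_{jt})$, and the $W_{kt}$ average to one. Differentiating (\ref{eq:ll}) and using (\ref{eq:foc}), we find that at the MLE
\[
\frac2T\frac{\partial\ell_T}{\partial\nu_k}=\psi\Big(\frac{\hat\nu_k+n_k}2\Big)-\psi\Big(\frac{\hat\nu_k}2\Big)-\frac1T\sum_t\log\Big(1+\frac{q_{kt}}{\hat\nu_k}\Big)=\eta(\hat\nu_k)-\eta(\nu_k^0)+\log\hat\beta_k+o(1).
\]
This derivative is nonnegative if $\hat\nu_k>\underline\nu$ and nonpositive if $\hat\nu_k<\overline\nu$. Both claims follow, since $\log\hat\beta_k=0$ when $h_k=0$, and $\log\hat\beta_k\leq-c$ when $h_k>0$.\epf

\pf{Corollary \ref{cor:trim}} The omitted observations include $S_k$, because $|S_k|\leq n$. Lemma \ref{lem:count}(b) with $a=0$ gives $\lambda_k\tilde\beta_k\to1$. The claims now follow from Theorem \ref{thm:main}(iii) and $\hat\beta_k\geq c$.\epf

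\end{document}
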